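# How Much Search Does a Fallible Language Model Need to Solve a Game? The Exact Exponent for Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Liu, Zhang and Wang (2024) analyze tree search in deterministic turn-based zero-sum games with a large language model (LLM) as action pruner and critic. Their bound charges for the worst mistake of each component anywhere in the game, and its statistical term hides a constant that depends on the value gaps and the search depth $H$. We replace both worst-case errors by quantiles and determine the statistical term. The pruner need only play a near-optimal game with probability $1/C$ against each opponent. The critic may be arbitrarily wrong on a fraction of self-play games that does not depend on $H$. For fixed $C$, our estimate from $N$ simulations has error at most
$$\epsilon_{\rm critic}+\epsilon_{\rm pruner}+\tilde O\Bigl(\sqrt{H^{\lfloor\log_2C\rfloor}/N}\Bigr),$$
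with no dependence on gaps or on the number of actions. For every $C$ that is not a power of two, we prove a lower bound that matches the last term up to logarithms. When $\log C\gg H$, we show that the optimal statistical term is $C^{1+o(1)}/\sqrt N$.

## 1 Introduction

An LLM can suggest moves in a game and score its positions, but it sometimes overlooks the best move and sometimes hallucinates a score. Search is meant to repair such mistakes. This paper asks how much search the repair takes.

Guo et al. (2024) run Monte-Carlo Tree Search (MCTS) on an action set $\tilde{\mathcal A}$ chosen by an LLM, and use an LLM critic $\hat V$ at depth $H$. Their main theorem and its corollary state that
$$|\tilde V(s_0)-V^\star(s_0)|\le\tilde O\Bigl(\gamma^H\varepsilon_0+\frac{\varepsilon_1(\sqrt N)}{1-\gamma}+\frac{|\tilde{\mathcal A}|}{\sqrt N}\Bigr).\tag{1}$$
Here $\varepsilon_0=\|\hat V-V^\star\|_\infty$, and $\varepsilon_1$ is a pruning error maximized over all states. One bad state therefore creates an error floor that no number of simulations removes. The proof of (1) controls the expectation of $\tilde V(s_0)$, and the constant in the last term depends on $H$ and on the value gaps throughout the tree.

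We treat the pruner as a distribution over moves, as in the experiments of Guo et al. We measure it by the probability $1/C$ that it plays a whole game well against the strongest opponent. With one player and exact scores, $O(C)$ independent attempts would suffice at any depth. With two players the answer is different: each doubling of $C$ multiplies the number of simulations by $H$, up to logarithms.

We make three contributions.

1. We give a self-play algorithm whose LLM error terms are quantiles, and whose statistical term is $O(\sqrt{(H\log 2H)^{\lfloor\log_2C\rfloor}/N})$ for fixed $C$ (Theorem 5.3).
2. We prove that the exponent $\lfloor\log_2C\rfloor$ is optimal whenever $C$ is not a power of two, already with two actions (Theorem 5.4).
3. We determine the statistical term when $\log C\gg H$ (Theorem 5.5), and recover a gap-free, high-probability form of (1) as a special case (Corollary 5.7).

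## 2 Related Work

**LLM Agent.** For a single agent, search guarantees in terms of the probability that a base policy succeeds are known for policy-guided tree search (Orseau et al., 2018), best-of-$N$ sampling (Huang et al., 2025) and imperfect process verifiers (Rohatgi et al., 2025). Hosseini et al. (2026) study coverage in one-shot preference games. Our condition on the pruner is a trajectory-level relative of the unilateral coverage of Cui and Du (2022).

**Monte-Carlo Tree Search (MCTS).** The proof of (1) follows Shah et al. (2020), who analyze a variant of the method of Kocsis and Szepesvári (2006). Instance-dependent bounds for minimax trees appear in Kaufmann and Koolen (2017) and Nameki et al. (2026). Chen and Chen (2026) add a heuristic evaluator with a uniform bias bound. These works make no use of a policy's success probability, and without such an assumption exponentially many leaves must be read in the worst case (Saks and Wigderson, 1986; Santha, 1995). The soft values in our analysis are standard in regularized planning (Grill et al., 2019).

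**Coin Flipping.** The closest earlier ideas come from attacks on coin-flipping protocols. Haitner and Omri (2011) tilt a move by its rollout winning probability. Maji et al. (2010) use one level of rollouts to let one party win with probability about $3/4$, which corresponds to our threshold $C=4$. Berman et al. (2018) reach probability $1-\varepsilon$ by nesting rollouts to a depth that depends only on $\varepsilon$. The idea that bounded nesting, and hence polynomial cost, suffices for fixed $C$ is theirs. To our knowledge, the exact degree, the reduction that attains it and the matching lower bound are new. Other borrowed tools are credited where they are used.

## 3 Preliminary

### 3.1 Deterministic Turn-based Zero-Sum Game (DTZG)

A state is a sequence of moves from a finite set $\mathcal A$. In round $h$ the max player plays $a_h$ and the min player replies with $b_h$. This yields a bounded random reward $r(s_h,a_h,b_h)$ and the state $s_{h+1}=s_h\circ a_h\circ b_h$. For $\gamma\in(0,1)$, the value satisfies
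$$V^\star(s)=\max_a\min_b\bigl(\mathbb E[r(s,a,b)]+\gamma V^\star(s\circ a\circ b)\bigr).$$
We call the states $s_H$ *leaves*. The observed return of a leaf and its true score are
$$G=\sum_{h<H}\gamma^hr(s_h,a_h,b_h)+\gamma^H\hat V(s_H),\qquad g^\star(s_H)=\sum_{h<H}\gamma^h\mathbb E[r(s_h,a_h,b_h)]+\gamma^HV^\star(s_H).$$
We rescale so that $G$ and $V^\star(s_0)$ lie in $[-1,1]$.

The pruner is a policy $\pi(\cdot\mid s)$ for both players, which we can only sample. A *simulation* replays a prefix of an earlier line, possibly empty or complete, and lets $\pi$ play both sides from there to a leaf. It reveals the line and a fresh sample of $G$.

### 3.2 Labelled Games and Soft Values

A *labelled game* $\mathcal G$ is a finite Markov chain with layers $0,\dots,D$, where $D=2H$. Its root is $s_0$ and its transition law is again written $\pi$. Each nonterminal state has an owner $\sigma\in\{\pm1\}$, with $+1$ for the max player. Each terminal state has a label $f\in\{\pm1\}$.

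A *rollout* runs the chain from a given state to the end. Let $u(s)$ be the mean label of a rollout from $s$. For $y>0$, the *soft value* equals $yf$ at terminal states, and elsewhere it is
$$X^{\mathcal G}_y(s)=\sigma\log\mathbb E_{s'\sim\pi(\cdot\mid s)}\exp\bigl(\sigma X^{\mathcal G}_y(s')\bigr).$$
In particular $|X_y^{\mathcal G}|\le y$.

## 4 Algorithm

Fix $C\ge1$ and set
$$k=\lfloor\log_2C\rfloor,\qquad q_C=\frac{(1-C/2^{k+1})^2}{8C^3}.$$
The constants $\alpha\in(0,1)$, $y_0,\dots,y_k>0$ and $n_1$ below depend only on $C$. They and the number of stages $R$ are chosen in Appendix A.4.

> **Algorithm 1: Self-play with tokens**
>
> 1. Set $I=[-1,1]$.
> 2. For $i=1,\dots,R$:
>    - Let $\theta$ be the midpoint of $I$ and $\epsilon=|I|/4$. Define $\mathcal G_0,\dots,\mathcal G_k$ as below.
>    - Take $O(\log(2/\delta)+R-i)$ independent votes. For one vote, let $\hat u_j$ be the average label of $n_1$ rollouts of $\mathcal G_j$ from its root. Vote *high* if $\prod_{j=0}^k\alpha(1+\hat u_j\tanh y_j)>1$, and *low* otherwise.
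>    - If most votes are high, delete the lowest quarter of $I$. Otherwise delete the highest quarter.
> 3. Output the midpoint of $I$ as $\tilde V(s_0)$.

**The first game.** The game $\mathcal G_0$ is self-play under $\pi$. Its label is $+1$ if the average of $\lceil2\epsilon^{-2}\log(1/q_C)\rceil$ returns of the line is at least $\theta$, and $-1$ otherwise. We count this random label as part of the last move.

**The token game.** Let $\mathcal G$ be a labelled game, $y>0$ and $\lambda=\tanh y$. At a state $s$ with owner $\sigma$ and successor $s'\sim\pi(\cdot\mid s)$, put $z=\sigma\lambda u(s)$ and $z'=\sigma\lambda u(s')$. Then $\mathbb Ez'=z$. Define
$$r=\alpha^2(1-z^2),\qquad\chi=\mathbb E\frac{1-z}{1-z'}-1\ge0,\qquad\kappa=\frac{\chi}{\chi+1-r}.\tag{2}$$
The token game $\mathcal G^\circ$ has states $(s,p)$, where $p\in\{\pm1\}$ is the player holding a token. Its root is $(s_0,+1)$. A move has two parts.

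1. If the mover does not hold the token, the mover seizes it with probability $\kappa r$.
2. A mover who now holds the token draws $s'$ with weights $\pi(s'\mid s)(1+z')$. A mover who does not uses the weights $\pi(s'\mid s)/(1-z')$.

The label is the final holder of the token. Thus a player wins the token by making moves that affect the outcome of $\mathcal G$.

**Rollout.** Appendix A.3 simulates a close approximation $\mathcal G'$ of $\mathcal G^\circ$, using $O(H\log 2H)$ rollouts of $\mathcal G$ per rollout of $\mathcal G'$. We set $\mathcal G_{j+1}=\mathcal G_j'$, formed with $y=y_j$.

**Large $C$.** When $C$ is large compared with $2^H$, we use a simpler method. Put
$$U=1+\frac{\log C}H,\qquad W=C(32U)^H,\qquad M=C^2(20U)^{4H}.$$

> **Algorithm 2: Minimax on a sampled tree**
>
> 1. Give every node children numbered $1,2,\dots$, drawn independently from $\pi$. Build only the lines $(i_1,j_1,\dots,i_H,j_H)$ with $\prod_hi_h\le W$ and $\prod_hj_h\le W$.
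> 2. Sample all leaves equally often and compute the minimax value of their average returns.
> 3. Output the median of $O(\log(2/\delta))$ independent runs.

## 5 Theory

Write $\mathbb P_{\mu,\nu}$ for the law of the leaf when the max player uses $\mu$ and the min player uses $\nu$.

**Definition 5.1 (Critic error).** $\epsilon_{\rm critic}(q)$ is the least $\epsilon\ge0$ such that
$$\mathbb P_{\pi,\pi}\bigl(\gamma^H|\hat V(s_H)-V^\star(s_H)|>\epsilon\bigr)\le q.$$

**Definition 5.2 (Pruner error).** $\epsilon_{\rm pruner}(C)$ is the least $\epsilon\ge0$ such that, for all policies $\mu$ and $\nu$,
$$\mathbb P_{\pi,\nu}\bigl(g^\star\ge V^\star(s_0)-\epsilon\bigr)\ge\frac1C,\qquad\mathbb P_{\mu,\pi}\bigl(g^\star\le V^\star(s_0)+\epsilon\bigr)\ge\frac1C.$$

Both quantities are defined for every game and every LLM, and the algorithms do not need to know them.

**Theorem 5.3 (Estimation error).** For each $C\ge1$ there is a constant $c_C$ with the following property. For every DTZG and all $\pi,\hat V,H,N$ and $\delta\in(0,1)$, Algorithm 1 uses at most $N$ simulations, and with probability at least $1-\delta$,
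$$|\tilde V(s_0)-V^\star(s_0)|\le\epsilon_{\rm critic}(q_C)+\epsilon_{\rm pruner}(C)+c_C\sqrt{\frac{(H\log2H)^{\lfloor\log_2C\rfloor}\log(2/\delta)}N}.$$

*Proof.* See Appendix A. ∎

For example, suppose $\pi$ plays an optimal move with probability at least $H/(H+1)$ at each state. Then $\epsilon_{\rm pruner}(3)=0$. So $\tilde O(H/\epsilon^2)$ simulations give error $\epsilon$ plus the critic's error outside its worst $1/3456$ fraction of self-play games.

The exponent has a short explanation. If a player wins with probability $1/C$ against every opponent, the soft value favors that player by at least $y-\log C$. Passing to the token game subtracts a computable quantity from the soft value and shrinks its range from $y$ to about $y-\log2$. After $k+1$ reductions the sign is known, and only the first $k$ derived games are ever sampled.

**Theorem 5.4 (Lower bound).** Let $C>1$ not be a power of two, and let $k=\lfloor\log_2C\rfloor$. There is $c'_C>0$ such that the following holds for all $\gamma,H,N$ and every algorithm that uses at most $N$ simulations. On some DTZG with two actions, uniform $\pi$ and $\epsilon_{\rm critic}(0)=\epsilon_{\rm pruner}(C)=0$, with probability at least $1/4$,
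$$|\tilde V(s_0)-V^\star(s_0)|\ge c'_C\min\Biggl\{1,\sqrt{\frac{H^k}{N\log^{4k}(2HN)}}\Biggr\}.$$

*Proof.* See Appendix B. ∎

In the opposite regime $\log C/H\to\infty$ we have $M=C^{2+o(1)}$, and the two bounds of the next theorem match.

**Theorem 5.5 (Large $C$).** There is an absolute constant $c$ such that, for all $C\ge1$ and $H$, Algorithm 2 with $N$ simulations satisfies, with probability at least $1-\delta$,
$$|\tilde V(s_0)-V^\star(s_0)|\le\epsilon_{\rm critic}\Bigl(\frac1{10M}\Bigr)+\epsilon_{\rm pruner}(C)+c\sqrt{\frac{M\log M\,\log(2/\delta)}N}.$$
Conversely, every algorithm has error at least $\min\{1/2,\lfloor C\rfloor/(10\sqrt N)\}$ with probability at least $1/4$ on some game with $\epsilon_{\rm critic}(0)=\epsilon_{\rm pruner}(C)=0$.

*Proof.* See Appendix C.1. ∎

We now compare with (1). Let $Q^\star(s,a)$ be the optimal action value from the mover's point of view, and let
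$$\mathrm{LSE}_{\mathcal X}(s)=\frac1\tau\log\Bigl(\frac1{|\mathcal X|}\sum_{a\in\mathcal X}e^{\tau Q^\star(s,a)}\Bigr).$$
The pruning error of Guo et al. is $\varepsilon_1(\tau)=\sup_s|\mathrm{LSE}_{\mathcal A}(s)-\mathrm{LSE}_{\tilde{\mathcal A}}(s)|$.

**Proposition 5.6.** Let $\pi$ be uniform on $\tilde{\mathcal A}$. For all $q\ge0$ and $\tau>0$,
$$\epsilon_{\rm critic}(q)\le\gamma^H\varepsilon_0,\qquad\epsilon_{\rm pruner}(|\tilde{\mathcal A}|^H)\le\frac{\varepsilon_1(\tau)+\tau^{-1}\log|\mathcal A|}{1-\gamma}.$$

*Proof.* See Appendix C.2. ∎

Taking $C=|\tilde{\mathcal A}|^H$ and $\tau=\sqrt N$ in either upper bound gives the following.

**Corollary 5.7.** In the setting of Guo et al., with probability at least $1-\delta$,
$$|\tilde V(s_0)-V^\star(s_0)|\le\gamma^H\varepsilon_0+\frac{\varepsilon_1(\sqrt N)}{1-\gamma}+\frac{\log|\mathcal A|}{(1-\gamma)\sqrt N}+c\sqrt{\frac{\log(2/\delta)}N},$$
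where $c$ depends only on $|\tilde{\mathcal A}|$ and $H$.

This is the least favorable case of our theorems. It credits the LLM with nothing beyond keeping one good move in $\tilde{\mathcal A}$.

## 6 Conclusion

A game can be solved from a pruner that is right only occasionally and a critic that is right only usually. For fixed $C$, accuracy $\epsilon$ beyond the LLM error terms costs $\tilde\Theta(H^{\lfloor\log_2C\rfloor}/\epsilon^2)$ simulations.

Three questions remain open. At the thresholds $C=2^k$, our bounds only place the exponent between $k-1$ and $k$. The logarithmic factors do not match. The range between fixed $C$ and $\log C\gg H$ is not determined. Our guarantees are for the algorithms of Section 4 rather than for UCB-based MCTS, and we have not optimized $c_C$ or run experiments.

## Appendix A: Value Estimation Error Analysis

### A.1 From Winning Probability to Soft Value

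Let $\mathcal W$ be a set of terminal states of a labelled game. Define $w$ as the indicator of $\mathcal W$ at terminal states, the $\pi$-average over successors at max states, and the minimum over successors at min states. Thus $w(s)$ is the probability that $\pi$ reaches $\mathcal W$ against a best-responding min player. Let $q(s)$ be the probability that a rollout from $s$ ends in $\mathcal W$ with label $-1$.

**Lemma A.1.** With the convention $0/0=0$, every state satisfies
$$e^{X_y(s)}\ge\frac{w(s)^2}{e^{-y}w(s)+e^yq(s)}.$$

*Proof.* We use backward induction. At terminal states $(w,q)$ is $(0,0)$, $(1,0)$ or $(1,1)$, and the claim is immediate. At a max state, $e^{X_y}$, $w$ and $q$ are all $\pi$-averages, so the claim follows from the Cauchy–Schwarz inequality $\mathbb E[a^2/b]\ge(\mathbb Ea)^2/\mathbb Eb$. At a min state we may assume $w(s)>0$. Every successor has $w(s')\ge w(s)$, so
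$$e^{-X_y(s')}\le\frac{e^{-y}}{w(s)}+\frac{e^yq(s')}{w(s)^2}.$$
Averaging over $s'$ finishes the proof. ∎

### A.2 Recursion

We subtract an explicit solution of the soft recursion and absorb it into a change of measure. This device is familiar from quadratic backward equations (Tevzadze, 2008). The token supplies a solution that shrinks the range by the optimal amount. Define
$$x(s,p)=p\log\bigl(\alpha(1+p\lambda u(s))\bigr),\qquad y'=\log\cosh y-\log\alpha.$$

**Lemma A.2.** For all $(s,p)$, we have $X_y^{\mathcal G}(s)=x(s,p)+X_{y'}^{\mathcal G^\circ}(s,p)$.

*Proof.* At a terminal state, $1+p\lambda f=e^{pyf}/\cosh y$. Hence $yf-x(s,p)=y'p$, as required.

At a state with owner $\sigma$, define an auxiliary transition law $\tilde\pi$ as follows. Draw $s'\sim\pi(\cdot\mid s)$. If $p=\sigma$, keep $p'=\sigma$. If $p=-\sigma$, independently set $p'=\sigma$ with probability $\kappa$ and $p'=-\sigma$ otherwise. Note that
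$$e^{\sigma x(s',\sigma)}=\alpha(1+z'),\qquad e^{\sigma x(s',-\sigma)}=\frac1{\alpha(1-z')}.\tag{3}$$
Write $x=x(s,p)$ and $x'=x(s',p')$. We claim that the transition law of $\mathcal G^\circ$ is
$$\pi^\circ=\tilde\pi\,e^{\sigma(x'-x)}.\tag{4}$$

If $p=\sigma$, the right side is $\pi(s'\mid s)(1+z')/(1+z)$, which is the holder's law.

If $p=-\sigma$, its part with $p'=\sigma$ is $\kappa\alpha^2(1-z)(1+z')\pi(s'\mid s)$, of total mass $\kappa r$. Its other part is $(1-\kappa)\frac{1-z}{1-z'}\pi(s'\mid s)$, of total mass $(1-\kappa)(1+\chi)$. By (2) this mass equals $1-\kappa r$. This proves (4).

Since $s'$ has law $\pi$ under $\tilde\pi$, equation (4) gives
$$\mathbb E_{\pi^\circ}e^{\sigma(X_y^{\mathcal G}(s')-x')}=e^{-\sigma x}\,\mathbb E_\pi e^{\sigma X_y^{\mathcal G}(s')}=e^{\sigma(X_y^{\mathcal G}(s)-x)}.$$
So $X_y^{\mathcal G}-x$ satisfies the recursion that defines $X_{y'}^{\mathcal G^\circ}$. ∎

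### A.3 Sampling the Token Game

**Lemma A.3.** Fix $y$, $\alpha$ and $\eta>0$. For every labelled game $\mathcal G$ there is a labelled game $\mathcal G'$, with the states and labels of $\mathcal G^\circ$, such that:

1. $|X_{y'}^{\mathcal G'}-X_{y'}^{\mathcal G^\circ}|\le\eta$ at every state;
2. a rollout of $\mathcal G'$ from any state can be generated from $O(D\log D)$ rollouts of $\mathcal G$ in expectation.

The implied constant depends only on $y,\alpha,\eta$.

*Proof.* A single move of $\mathcal G$ is the first step of a rollout. We build the rest from coins, always with fresh randomness.

*Moves.* One rollout from $s'$ gives a coin of probability $(1+z')/2$: output heads with probability $(1+\sigma\lambda f)/2$.

Next put $\rho=2\lambda/(1+\lambda)$ and draw $J\ge0$ with $\mathbb P(J=j)=(1-\rho)\rho^j$. The probability that $J$ rollouts from $s'$ all have label $\sigma$ is
$$\frac{1-\rho}{1-\rho(1+\sigma u(s'))/2}=\frac{1-\lambda}{1-z'}.\tag{5}$$
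Both coins have probability at least $(1-\lambda)/2$. Rejection sampling therefore produces both move laws exactly, at expected cost $O(1)$.

*An $r$-coin.* Take $n_0=\lceil1/(1-\alpha^2)\rceil$ rollouts from $s$. Let $Z$ be the average of $f_if_j$ over pairs $i\ne j$. Then $\mathbb EZ=u(s)^2$ and $-1/(n_0-1)\le Z\le1$. So $\alpha^2(1-\lambda^2Z)$ lies in $[0,1]$ and has mean $r$. Output heads with this probability.

*A variance coin.* For independent $s',s''\sim\pi(\cdot\mid s)$, symmetrizing (2) gives
$$\chi=\frac12\,\mathbb E\frac{(z'-z'')^2}{(1-z')(1-z'')}.$$
Draw $s',s''$ and put $\Delta=(u(s')-u(s''))/2$. One rollout gives a sign with mean $\Delta$: by a fair coin, use either the label from $s'$ or the negated label from $s''$. Apply Lemma D.1 to such signs with a parameter $n\ge D$, and also flip the coin (5) at $s'$ and at $s''$. Output heads if all three are heads.

Put $c_1=(1-\lambda)^2/(2\lambda^2)$. The probability of heads is $c_1\tilde\chi$ for some $\tilde\chi\in[\chi,\chi+1/(2nc_1)]$. The expected cost is $O(\log n+n\,v(s))$, where $v(s)=\mathrm{Var}_\pi\,u(s')=2\mathbb E\Delta^2$.

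*Seizing the token.* We use a Bernoulli race (Dughmi et al., 2017). In each round, with probability $1/(1+c_1)$ flip the variance coin and win on heads. Otherwise flip the $r$-coin and lose on tails. Repeat until the race is won or lost.

Since $1-r\ge1-\alpha^2$, the expected number of rounds is $O(1)$. The race is won with probability $\tilde\chi/(\tilde\chi+1-r)=\kappa+O(1/n)$. The mover seizes the token if the race is won and a further $r$-coin shows heads.

Define $\mathcal G'$ to be the chain that this procedure samples. Its transition law $\pi'$ is within $O(1/n)$ of $\pi^\circ$ in total variation.

*Accuracy.* Soft values are bounded by $y'$, and the soft recursion is nonexpansive in the supremum norm. Each layer therefore adds error $O(1/n)$. Taking $n$ to be a large constant multiple of $D$ proves part 1.

*Cost.* Equation (4) gives
$$\mathbb E_{\pi^\circ}e^{-\sigma x'}=e^{-\sigma x},\qquad\mathbb E_{\pi^\circ}e^{\sigma x'}=e^{\sigma x}+e^{-\sigma x}\,\mathrm{Var}_{\tilde\pi}(e^{\sigma x'}).$$
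Both functions of $z'$ in (3) have derivative at least $\min\{\alpha,1/4\}$. Conditioning on $p'$ shows that the variance is at least a constant times $v(s)$. As $x$ is bounded, there is $c_2>0$ such that
$$\mathbb E_{\pi'}\cosh x'-\cosh x\ge c_2v(s)-O(1/n).$$
Summing along a rollout of $\mathcal G'$ gives $\mathbb E\sum_tv(s_t)=O(1)$. The expected cost of the rollout is therefore $O(D\log n+n)=O(D\log D)$. ∎

### A.4 Completing the Proof of Theorem 5.3

*Parameters.* Let $K=2^{k+1}\le2C$, $\phi=1-C/K\in(0,1/2]$, $t=\sqrt\phi/K$ and $e^{y_0}=\coth t$. Define
$$\bar X=-\log\bigl(C\tanh t+2q_CC^2\coth t\bigr).$$
We have $C\tanh t\le\sqrt\phi-\phi^{3/2}$. Since $\coth t\le1.05/t$, we also have $2q_CC^2\coth t\le0.53\,\phi^{3/2}$. Finally, $\tanh(Kt)\ge\sqrt\phi-\phi^{3/2}/3$. Together these give $\bar X>\log\coth(Kt)$.

Let $y_{j+1}=\log\cosh y_j-\log\alpha$. For $\alpha=1$, the identity $(\coth a+\tanh a)/2=\coth2a$ gives $e^{y_j}=\coth(2^jt)$. By continuity we can fix $\alpha<1$ and $\eta>0$, depending only on $C$, such that
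$$\bar X>y_{k+1}+2(k+1)\eta.\tag{6}$$

*One vote.* Put $E=\epsilon_{\rm critic}(q_C)+\epsilon_{\rm pruner}(C)$, and suppose $V^\star(s_0)-E\ge\theta+\epsilon$. Let $\mathcal W$ consist of the terminal states of $\mathcal G_0$ with $g^\star\ge V^\star(s_0)-\epsilon_{\rm pruner}(C)$. Then $w(s_0)\ge1/C$.

Outside an event of self-play probability $q_C$, a leaf in $\mathcal W$ has mean return at least $\theta+\epsilon$. By Hoeffding's inequality, such a leaf receives label $-1$ with probability at most $q_C$. Hence $q(s_0)\le2q_C$, and Lemma A.1 gives $X_{y_0}^{\mathcal G_0}(s_0)\ge\bar X$. Symmetrically, $V^\star(s_0)+E\le\theta-\epsilon$ implies $X_{y_0}^{\mathcal G_0}(s_0)\le-\bar X$.

Let $u_j$ be the mean label of $\mathcal G_j$ at its root. Applying Lemmas A.2 and A.3 to $\mathcal G_0,\dots,\mathcal G_k$ gives
$$\Bigl|X_{y_0}^{\mathcal G_0}(s_0)-\sum_{j=0}^k\log\bigl(\alpha(1+u_j\tanh y_j)\bigr)\Bigr|\le y_{k+1}+(k+1)\eta.$$
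Choose $n_1$ so that, with probability at least $7/8$, all $k+1$ summands are estimated within $\eta$. By (6), the vote is then high in the first case above and low in the second.

By Lemma A.3 and induction on $j$, a vote uses $O((D\log D)^k\epsilon^{-2})$ simulations in expectation. Abort it with an arbitrary answer at eight times this bound. In either case it remains correct with probability at least $3/4$.

*The search.* At stage $i$, use enough votes that the majority errs with probability at most $\delta2^{-(R-i+1)}$. With probability at least $1-\delta$, no stage errs. Then a high majority implies $V^\star(s_0)+E>\theta-\epsilon$, and a low majority implies $V^\star(s_0)-E<\theta+\epsilon$. So $I$ always meets $[V^\star(s_0)-E,V^\star(s_0)+E]$, and the output has error at most $E+(3/4)^R$.

The total number of simulations is at most
$$\sum_{i=1}^RO\bigl((D\log D)^k(4/3)^{2i}(\log(2/\delta)+R-i)\bigr)=O\bigl((D\log D)^k(4/3)^{2R}\log(2/\delta)\bigr).$$
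Take the largest $R$ for which this bound is at most $N$, or $R=0$ if there is none. The theorem follows. ∎

## Appendix B: Lower Bound Analysis

Notation introduced here is local to this appendix, and constants depend only on $C$.

### B.1 The Hard Games

The actions are $\pm1$, $\pi$ is uniform and $\hat V\equiv0$. Each leaf has a label. The only nonzero reward is $\pm\gamma^{1-H}$, paid on the last move before the leaf, and it is chosen so that $G\in\{\pm1\}$ has mean $\epsilon$ times the label. Its size is at most $e$ when $H\le1/(1-\gamma)$. The critic is exact at depth $H$. A simulation is thus a noisy query to one leaf, and we let the algorithm choose that leaf freely.

Let $k\ge1$, $m=\lfloor H/k\rfloor$ and $\ell=\log(2HN)$. Since $C>2^k$, we can fix $A>2$ with $(1/2-1/A)^k\ge1/C$. Assume for now that $m\ge c_0\ell^4$ for a large constant $c_0$, and put
$$\eta=\frac{A\ell}{\sqrt m},\qquad\rho=\frac{c_0\ell^4}m,\qquad\epsilon^2=\min\Bigl\{1,\frac1{100N\rho^k}\Bigr\},\qquad\kappa_j=\epsilon^2\rho^j.$$
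For $j\le k$ we have $1\ge\kappa_j\ge\min\{H^{-k},1/(100N)\}$, so $\log(N/\kappa_j)=O(\ell)$. No implied constant below depends on $c_0$.

A random *instance of height $j$ and type $y\in\{\pm1\}$* labels the leaves of a game with $jm$ rounds. An instance of height $0$ is a single leaf with label $y$.

For $j\ge1$, give an independent uniform sign $\xi_s$ to each state $s$ that begins one of the first $m$ rounds. A round played from $s$ with moves $(a,b)$ has increment
$$a\xi_s\ \text{ if }y=+1,\qquad b\xi_s\ \text{ if }y=-1.$$
Call the states reached after $m$ rounds *exits*. Let $z(v)$ be $\eta$ times the sum of the increments on the path to the exit $v$. Given $\xi$, each exit independently receives a type with mean $\tanh z(v)$, and then an instance of height $j-1$ and that type.

So the type records which player steers a slow random walk. We use height $k$, and moves after round $km$ have no effect.

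### B.2 Recursion

We bound squared Hellinger distance per query, a quantity that Ben-David and Blais (2020) also use for composition. The main step is a coupling of the two types that changes as queries arrive, in the manner of a dynamic heavy-path decomposition (Sleator and Tarjan, 1983).

**Lemma B.1.** Let $0\le j\le k$. Suppose a deterministic adaptive strategy makes $Q\le N$ queries to an instance of height $j$, where $Q$ may depend on the answers. Its transcript laws $P_\pm$ under the two types satisfy
$$1-\sum_T\sqrt{P_+(T)P_-(T)}\le\kappa_j\,\mathbb EQ,$$
where the type is uniform under $\mathbb E$.

*Proof.* For $j=0$, a query after history $T$ lowers the sum by
$$\sqrt{P_+(T)P_-(T)}\bigl(1-\sqrt{1-\epsilon^2}\bigr)\le\epsilon^2\,\frac{P_+(T)+P_-(T)}2.$$
Summing over histories proves this case. Now let $j\ge1$ and $\kappa=\kappa_{j-1}$.

**Step 1: likelihoods.** Let $\bar{\mathbb P}$ be the reference law under which the exit types are independent and uniform. Let $\beta_v$ be the posterior mean of the type of $v$ under $\bar{\mathbb P}$. As soon as an answer makes $|\beta_v|>1/2$, append the type of $v$ to that answer. The strategy ignores this extra information, and including it can only increase the left side of the lemma. Before every query, each $\beta_v$ now lies in $[-1/2,1/2]\cup\{\pm1\}$.

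Given $(y,\xi)$, a history $T$ has probability
$$L_T^y(\xi)=\bar{\mathbb P}(T)\prod_v\bigl(1+\beta_v\tanh z(v)\bigr).$$
Consider a query below $v$ that changes $\beta_v$ from $\beta$ to $\beta'$, and put $\bar\omega=\bar{\mathbb E}[(\beta'-\beta)^2\mid T]$. With $u=\tanh z(v)$, the answer has density $(1+\beta'u)/(1+\beta u)\le4$ with respect to the reference law.

Change $z(v)$ by at most $d\le1/20$, so that $u$ becomes $\tilde u$. The ratio of the new density to the old one is $1+Z$, where
$$Z=\frac{(\beta'-\beta)(\tilde u-u)}{(1+\beta\tilde u)(1+\beta'u)}.$$
The functions $\log(1\pm\tanh z)$ are $2$-Lipschitz, so $|\tilde u-u|\le3d(1-|u|)$. Also, either $\beta'=\beta$ or $|\beta|\le1/2$. Hence, under the old density,
$$\mathbb E[Z\mid T]=0,\qquad|Z|\le6d|\beta'-\beta|\le\tfrac12,\qquad\mathbb E[Z^2\mid T]\le144d^2\bar\omega.\tag{7}$$

**Step 2: weights.** Give the query the weight $\omega=\kappa+(\beta'-\beta)^2+\bar\omega\in[\kappa,6]$. We claim that
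$$\mathbb E\sum\omega\le65\kappa\,\mathbb EQ.\tag{8}$$
Fix $y$, $\xi$, an exit $v$, and all randomness below the other exits. The queries below $v$ then follow a deterministic strategy. Stop it when the type of $v$ is appended, and let $Q'$ be its number of queries. Later queries below $v$ have weight $\kappa$.

The true law of this run has density $1+\beta_vu$ with respect to the reference law. This density is always at most $2$, and it is at least $1/2$ before each of the $Q'$ queries.

Let $\tilde\beta$ be the final posterior mean before any type is appended, so that $|\beta_v|\le2|\tilde\beta|$ at the end. Since $\beta_v$ is a reference martingale, the queries below $v$ satisfy
$$\mathbb E\sum(\omega-\kappa)\le4\,\bar{\mathbb E}\beta_v^2\le16\,\bar{\mathbb E}\tilde\beta^2.$$
Let $p_\pm$ be the laws of the stopped transcript, without appended types, under the two types of $v$. By the induction hypothesis,
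$$\bar{\mathbb E}\tilde\beta^2=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le2\kappa\,\bar{\mathbb E}Q'\le4\kappa\,\mathbb EQ'.$$
Averaging over what was fixed and summing over $v$ gives (8).

**Step 3: the coupling.** For a sign vector $c=(c_s)$, define
$$\Phi(T,c)=\mathbb E_\xi\sqrt{L_T^+(\xi)\,L_T^-(c\xi)},$$
where $c\xi$ is the coordinatewise product. Then $\Phi=1$ at the empty history. By Cauchy–Schwarz, $\Phi(T,c)\le\sqrt{P_+(T)P_-(T)}$ for every $c$. We may therefore let $c$ depend on the history. It suffices to bound the total decrease of $\Phi$, summed over the tree of histories.

Call a round $(s,a,b)$ *matched* if $ab=c_s$. In a matched round, the increments under $(+1,\xi)$ and $(-1,c\xi)$ agree. Let $n_s$ be the total weight of past queries below $s$. It splits into two classes according to the sign of $ab$. We update $c$ by two rules.

- Before a query, match every round on its path that has $n_s=0$. This leaves $\Phi$ unchanged, because $L_T^-$ does not depend on these coordinates.
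- After a query, *flip* $c_s$ wherever the unmatched class weighs more than twice the matched class.

Along the path of a query, each unmatched round multiplies $n_s$ by at most $2/3$. Nonzero weights lie in $[\kappa,6N]$. So every query has $O(\ell)$ unmatched rounds.

At a flip at $s$, let the two class weights be $W_1>2W_2$. At the previous flip at $s$, the first class weighed at most $W_2/2<W_1/4$. If there was no previous flip, it has been unmatched since its weight was zero. In both cases it has gained at least $3W_1/4\ge n_s/2$ while unmatched. Therefore
$$\sum_{\rm flips}n_s=O(\ell)\sum\omega,\tag{9}$$
where each $n_s$ is taken at the time of the flip.

**Step 4: loss from queries.** At the queried exit, the two coupled values of $z(v)$ differ by at most $d=O(\eta\ell)$. This is at most $1/20$ when $c_0$ is large. Since $\mathbb EZ=0$, we have $1-\mathbb E\sqrt{1+Z}\le\mathbb EZ^2/2$. By (7), a query after history $T$ lowers the sum of $\Phi$ by at most
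$$72d^2\bar\omega\,\frac{P_+(T)+P_-(T)}2.$$
The total loss from queries is thus $O(\eta^2\ell^2)\,\mathbb E\sum\omega$.

**Step 5: loss from flips.** Let $\xi^s$ be $\xi$ with coordinate $s$ negated, and let $F_y=\sqrt{L_T^y}$. By the symmetry $\xi\leftrightarrow\xi^s$, flipping $c_s$ lowers $\Phi(T,c)$ by
$$\frac12\,\mathbb E_\xi\bigl[(F_+(\xi)-F_+(\xi^s))(F_-(c\xi)-F_-(c\xi^s))\bigr]\le\frac14\sum_y\mathbb E_\xi\bigl(F_y(\xi)-F_y(\xi^s)\bigr)^2.$$
Put $\Lambda_s=L_T^y(\xi^s)/L_T^y(\xi)$. Use $(\sqrt a-\sqrt b)^2\le(a+b)\min\{1,\log^2(a/b)\}$ and the same symmetry. The total loss from flips is then at most
$$\mathbb E\sum_{\rm flips}\min\{1,\log^2\Lambda_s\}.\tag{10}$$

Fix $y,\xi,s$ and condition on the history before the first query below $s$. Then $\Lambda_s=\prod_i(1+Z_i)$, where the $Z_i$ satisfy (7) with $d=2\eta$. So
$$V:=\sum_i\bigl(Z_i^2+\mathbb E[Z_i^2\mid\text{past}]\bigr)\le576\eta^2n_s,\qquad|\log\Lambda_s|\le\Bigl|\sum_iZ_i\Bigr|+V.$$
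Apply Lemma D.2 once for each of the $O(\ell)$ dyadic ranges of $n_s$, with $L$ a large constant multiple of $\ell$. Except with conditional probability $\kappa/(Nm^2)$, at all times
$$\min\{1,\log^2\Lambda_s\}\le2\Bigl(\sum_iZ_i\Bigr)^2+2V=O(\eta^2\ell\,n_s).$$

At most $mQ$ states $s$ are ever visited, and each is flipped at most $N$ times. So the exceptional events contribute at most $\kappa\,\mathbb EQ/m$ to (10). By (9), the rest contributes $O(\eta^2\ell^2)\,\mathbb E\sum\omega$.

Combining Steps 4 and 5 with (8), the total loss is $O(\ell^4/m)\,\kappa\,\mathbb EQ$. For large $c_0$ this is at most $\rho\kappa\,\mathbb EQ=\kappa_j\,\mathbb EQ$. ∎

### B.3 Completing the Proof of Theorem 5.4

At height $k$, Lemma B.1 gives the bound $\kappa_kN\le1/100$. The two transcript laws are therefore within $\sqrt{2/100}<0.15$ in total variation. This extends to randomized algorithms by conditioning on their randomness.

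Now modify the construction at every height: an exit with $|z(v)|\ge\ell$ always receives the type $\operatorname{sgn}z(v)$. Generate both versions lazily from the same randomness. Each query exposes at most $k$ new exits, and each of their types differs between the versions with probability at most $e^{-2\ell}$. So each transcript law moves by at most $kNe^{-2\ell}\le0.01$.

Consider any modified instance of type $y$, and let player $y$ play uniformly against an arbitrary opponent. The $m$ increments are independent uniform signs. Their sum takes any given value with probability at most $1/\sqrt m$, so
$$\mathbb P\bigl(yz(v)\ge\ell\bigr)\ge\frac12\Bigl(1-\frac{\sqrt m/A+1}{\sqrt m}\Bigr)\ge\frac12-\frac1A.$$
On this event the exit again has type $y$. Iterating, the player reaches a leaf with label $y$ with probability at least $1/C$.

In particular the opponent cannot force the label $-y$, so $V^\star(s_0)=\epsilon y$. The opponent's inequality in Definition 5.2 holds trivially, since every score is $\pm\epsilon$. Hence $\epsilon_{\rm pruner}(C)=0$.

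The two modified transcript laws are within $1/2$ in total variation. For one of the types, the error is therefore at least $\epsilon$ with probability at least $1/4$. By averaging, the same holds for a fixed instance. Our choice of $\epsilon$ gives the stated bound.

It remains to treat $k=0$ and $m<c_0\ell^4$. In both cases $H^k/\ell^{4k}=O(1)$. Give all leaves the same label and take $\epsilon=1/(10\sqrt N)$. The computation for $j=0$ in Lemma B.1 again bounds the total variation by $0.15$, and the theorem follows. ∎

## Appendix C: Pruning Analysis

### C.1 Proof of Theorem 5.5

*Size of the tree.* Let $B$ be the number of $H$-tuples of positive integers with product at most $W$. For $a>0$,
$$B\le W^{1+a}\Bigl(\sum_{i\ge1}i^{-1-a}\Bigr)^H\le W^{1+a}(1+1/a)^H.$$
Take $a=H/\log W$. Then $1+1/a=U+\log(32U)\le4.5U$, so $B\le C(400U^2)^H$. The tree has $B^2\le M$ leaves.

*Value of the tree.* Let $\mathcal W=\{g^\star\ge V^\star(s_0)-\epsilon_{\rm pruner}(C)\}$ and define $w$ as in Appendix A.1. Work in the infinite sampled tree. At a max node with state $s$ and $w(s)>0$, let the max player choose the child $i$, with state $s^{(i)}$, that minimizes $i\,w(s)/w(s^{(i)})$. Call the minimum $Y$. Since $w(s)=\mathbb Ew(s')$,
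$$\mathbb P(Y>t)\le\exp\Bigl(-\sum_{i\ge1}\mathbb P\bigl(t\,w(s')/w(s)\ge i\bigr)\Bigr)=\exp\bigl(-\mathbb E\lfloor t\,w(s')/w(s)\rfloor\bigr)\le e^{1-t}.$$
So $\mathbb Ee^{Y/2}\le2\sqrt e$, conditionally on the draws at earlier levels.

Each of the $B$ admissible index sequences of the min player determines a play, with values $Y_1,\dots,Y_H$. By Markov's inequality and a union bound, all these plays satisfy $\sum_hY_h\le32UH$, except with probability
$$B\bigl(2\sqrt e\,e^{-16U}\bigr)^H\le\bigl(1320\,U^2e^{U-1}e^{-16U}\bigr)^H<10^{-3}.$$

The min player's moves never decrease $w$. So along each play,
$$1\ge w(s_H)\ge\frac1C\prod_h\frac{i_h}{Y_h}>0.$$
The play therefore ends in $\mathcal W$. By the AM–GM inequality it has $\prod_hi_h\le W$, so it stays in the tree that was built. Together with the symmetric argument, this shows that the minimax value of $g^\star$ on that tree is within $\epsilon_{\rm pruner}(C)$ of $V^\star(s_0)$, except with probability $0.002$.

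*Critic and noise.* Each leaf has law $\mathbb P_{\pi,\pi}$. With probability at least $0.9$, every leaf therefore has critic error at most $\epsilon_{\rm critic}(1/(10M))$. With $\lceil2\epsilon^{-2}\log(20M)\rceil$ samples per leaf, all averages are within $\epsilon$ of their means with probability at least $0.9$.

Minimax values are $1$-Lipschitz in the leaf values. So one run succeeds with probability at least $0.79$, and the median succeeds with probability at least $1-\delta$. For $\epsilon\le1$, a run uses $O(HM+\epsilon^{-2}M\log M)=O(\epsilon^{-2}M\log M)$ simulations. Solving for $\epsilon$ gives the upper bound. If $N$ is too small for $\epsilon=1$, output $0$.

*Lower bound.* Let $K=\lfloor C\rfloor$ and $\epsilon=\min\{1/2,K/(10\sqrt N)\}$. Use $K$ actions, uniform $\pi$, and rewards as in Appendix B.1. The labels depend only on the first round, so they form a $K\times K$ table.

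Under the null hypothesis, each row has one independent uniformly placed $-1$, and all other entries are $+1$. Under the alternative, a uniformly chosen row $a^\star$ is changed to all $+1$. The values are $-\epsilon$ and $+\epsilon$ respectively, and $\epsilon_{\rm pruner}(C)=0$ in both cases.

Stop the algorithm just before its number of queries in row $a^\star$ exceeds $t=K/(20\epsilon^2)$. Under the null, $a^\star$ is independent of the run, so this happens with probability at most $N/(Kt)\le1/5$.

Condition on $a^\star$ and on the other rows. By convexity and the chain rule, the KL divergence of the stopped alternative from the stopped null is at most
$$\frac tK\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le0.11.$$
By Pinsker's inequality, the full transcript laws are within $1/4+1/5<1/2$ in total variation. The claim follows as in Appendix B.3. ∎

### C.2 Proof of Proposition 5.6

The first inequality is immediate. For the second, at every state
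$$\max_{\mathcal A}Q^\star\le\mathrm{LSE}_{\mathcal A}+\frac{\log|\mathcal A|}\tau\le\max_{\tilde{\mathcal A}}Q^\star+\varepsilon_1(\tau)+\frac{\log|\mathcal A|}\tau.$$
Against any opponent, $\pi$ plays a best move of $\tilde{\mathcal A}$ in all $H$ rounds with probability at least $|\tilde{\mathcal A}|^{-H}$. By the Bellman equation, $g^\star-V^\star(s_0)$ is the discounted sum of the min player's one-move losses minus that of the max player. The opponent's losses are nonnegative, and $\sum_h\gamma^h\le1/(1-\gamma)$. This gives both inequalities of Definition 5.2. ∎

## Appendix D: Auxiliary Lemmas

**Lemma D.1 (Square coin).** Let $n\ge2$. From independent signs with unknown mean $\Delta$, one can generate a coin whose probability lies in $[\Delta^2,\Delta^2+1/(2n)]$, using $O(\log n+n\Delta^2)$ signs in expectation.

*Proof.* Run two independent walks $S,S'$ with these steps. Output tails as soon as $S_tS_t'\le0$ for some $t\ge1$, and output heads if this has not happened by time $n$.

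The ballot theorem states that, given $S_t$, the walk is positive at all times $1,\dots,t$ with probability $(S_t/t)_+$. So the probability of surviving $t$ steps is
$$p_t=\bigl(\mathbb E(S_t/t)_+\bigr)^2+\bigl(\mathbb E(S_t/t)_-\bigr)^2=\frac{(\mathbb E|S_t/t|)^2+\Delta^2}2\in\Bigl[\Delta^2,\Delta^2+\frac1{2t}\Bigr].$$
The expected number of steps is $1+\sum_{t=1}^{n-1}p_t$. ∎

**Lemma D.2 (after Bercu and Touati, 2008).** Let $Z_i$ be bounded martingale differences. Put $S_t=\sum_{i\le t}Z_i$ and $V_t=\sum_{i\le t}(Z_i^2+\mathbb E[Z_i^2\mid\text{past}])$. For $v,L>0$, with probability at least $1-2e^{-L}$, we have $|S_t|\le\frac32\sqrt{vL}$ for all $t$ with $V_t\le v$.

*Proof.* For all real $a$, $e^{a-a^2/2}\le1+a+a^2/2$. Hence $\exp(\lambda S_t-\lambda^2V_t/2)$ is a supermartingale for every real $\lambda$. Apply the maximal inequality for nonnegative supermartingales with $\lambda=\pm\sqrt{L/v}$. ∎
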